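\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\X{\mathcal{X}}
\def\CG{\mathcal{G}}
\def\CE{\mathcal{E}}
\def\CM{\mathcal{M}}
\def\CU{\mathcal{U}}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\eps{\epsilon}
\def\ph{\varphi}
\def\Gap{\operatorname{Gap}}
\def\Var{\operatorname{Var}}
\def\osc{\operatorname{osc}}
\def\dist{\operatorname{dist}}

\begin{document}

\title[Metropolis algorithm and orbit jumps]{Metropolis algorithm and orbit jumps for mean field ferromagnets with a transitive symmetry group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bassetti and Leisen cured the slow mixing of the Metropolis chain for the Curie--Weiss model by adding jumps along the orbits of its symmetry group. We determine which transitive groups guarantee that this remedy works. Consider zero field Ising ferromagnets on $N$ sites, with couplings $O(1/N)$, at a fixed temperature below the critical one. A sequence of transitive groups makes all such invariant models fast mixing if and only if the least $b\geq2$ for which there is an invariant partition of the sites into $b$ blocks tends to infinity. In that case spin reversal alone gives a spectral gap of order $1/N$, and the heat--bath version of the chain mixes in $O(N\log N)$ steps from every state. This covers every vertex--transitive graph of large prime order and linear degree. If the number of blocks stays bounded, some invariant model has an exponentially small gap even with jumps along entire orbits. For groups of the first kind we also determine when the method works for the Blume--Emery--Griffiths model, except on two curves of parameters.
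\end{abstract}

\maketitle

\section{Introduction.}

Let $\pi$ be a probability on a finite set and let $K$ be a symmetric Markov kernel. The Metropolis algorithm \cite{Metropolis} proposes a move from $x$ to $y$ with probability $K(x,y)$ and accepts it with probability $\min(1,\pi(y)/\pi(x))$. The spectral gap of the resulting chain controls both its speed of convergence and the asymptotic variance of its ergodic averages. If $\pi$ has well separated peaks and $K$ is local, the gap can be exponentially small in the dimension $N$ of the problem.

Several remedies add long jumps to the proposal, among them equi--energy sampling \cite{Kou} and small world chains \cite{Guan}. Bassetti and Leisen \cite{BL} combined these two ideas: when a group preserves $\pi$, one proposes from time to time a random point in the orbit of the current state. They obtained a gap of order at least $N^{-3}$ for the Curie--Weiss model, and at least $N^{-6}$ for the mean field Blume--Emery--Griffiths (BEG) model under a unimodality hypothesis. In both cases the group contains every permutation of the sites, so an orbit is described by one or two integers.

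How much of this symmetry is needed? A cyclic group, for instance, leaves exponentially many orbits, and no such reduction is available. We ask the following question.
\begin{quote}
For which transitive groups $\Gamma$ of permutations of the sites do orbit jumps give fast mixing for \emph{every} $\Gamma$--invariant mean field ferromagnet?
\end{quote}
Here mean field means that all couplings are $O(1/N)$, and there is no external field.

The answer does not involve the size of the group. Let $b(\Gamma)$ be the least $b\geq2$ such that $\Gamma$ preserves a partition of the sites into $b$ blocks. For the Ising model at any fixed temperature below the critical one, the method works for all invariant models if and only if $b(\Gamma)\to\infty$ (Proposition \ref{P:ising}). Moreover the permutations need never be performed. Their existence rules out spatially inhomogeneous metastable states, so that the single jump $x\mapsto-x$ gives a gap of order $1/N$. Since $b(\Gamma)$ divides $N$, this applies to every vertex--transitive graph of large prime order and linear degree, with no assumption on its spectrum. The main result, Theorem \ref{T:main}, treats any finite symmetric set of real spins at non critical parameters.

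Orbit jumps have been studied in general in \cite{Niepert,ChoiWang,CLW}, and recently for particular models in \cite{Choi,SymAware}. On the complete graph, the Ising dynamics restricted to one phase mixes in $O(N\log N)$ steps \cite{LLP,DLP}, and the authors of \cite{LLP} suggest that their results should be generic for transitive graphs. On lattice tori and random regular graphs, convergence within a phase has been proved from favourable initial states \cite{GS,PS,GaSt}. On random regular graphs it is also known from arbitrary states in a window of temperatures \cite{GPY}. Our graphs are dense, but the initial state and the low temperature are arbitrary, and the only structural hypothesis concerns the group. We know of no earlier criterion of this kind.

Two ideas in the proof are borrowed. The first is that a stable equilibrium of a strongly monotone system inherits every \emph{connected} compact group of symmetries \cite{MP,OM}, because an infinitesimal symmetry produces a zero mode which changes sign. We show that a finite group with large $b(\Gamma)$ can take the place of a connected one, uniformly in $N$. The second is to prove escape from a saddle by showing that two nearby copies of the process cannot both remain there, as was done in \cite{Jin} for perturbed gradient descent. For ordered trajectories, compare \cite{Hirsch}.

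Section \ref{S:strategy} describes the models and the chains, and Section \ref{S:prel} collects some tools. Section \ref{S:warm} shows how a partition into few blocks defeats the method. Section \ref{S:main} contains the main result, which Section \ref{S:models} applies to the two spin systems of \cite{BL}. The proofs are in the appendices.

\section{The general strategy}\label{S:strategy}

Fix a finite set $S=-S\subset[-1,1]$ with at least two points, an even probability $\rho$ charging every point of $S$, and a number $J>0$. An \emph{$L$--coupling} is a symmetric $N\times N$ matrix $W$ such that
\[
W_{ii}=0,\qquad 0\leq W_{ij}\leq L/N,\qquad \sum_jW_{ij}=1 .
\]
An example is the normalized adjacency matrix of a regular graph of degree at least $N/L$. On $\X=S^N$ we consider
\begin{equation}\label{gibbs}
\pi(x)=\frac1Z\exp\Big\{\frac J2\sum_{i,j}W_{ij}x_ix_j\Big\}\prod_i\rho(x_i).
\end{equation}
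Let $M_E$ be the Metropolis chain whose proposal $K_E$ picks a uniform site and gives it a uniformly chosen different spin. Let $P$ be the heat--bath chain, which picks a uniform site and resamples its spin from the conditional law under $\pi$.

Let $\Gamma$ be a transitive group of permutations of $\{1,\dots,N\}$ with $W_{g(i)g(j)}=W_{ij}$ for all $g\in\Gamma$. Then $\pi$ is invariant under $\Gamma\times\{\pm1\}$, where $-1$ acts by $x\mapsto-x$. Choose any group $\CG$ with
\[
\{\pm1\}\subset\CG\subset\Gamma\times\{\pm1\},
\]
and let $K_\CG(x,\cdot)$ be the uniform law on the $\CG$--orbit of $x$. For $0<\eps\leq1/2$ and $Q\in\{M_E,P\}$ set
\[
Q^{(\eps)}=(1-\eps)Q+\eps K_\CG .
\]
Thus $M_E^{(\eps)}$ is the Metropolis chain with proposal $(1-\eps)K_E+\eps K_\CG$, as in \cite[Section 2]{BL}.

The partition into singletons is allowed in the definition of $b(\Gamma)$. Hence $b(\Gamma)\leq N$, with equality exactly when $\Gamma$ is primitive. The blocks of an invariant partition have equal size, so $b(\Gamma)$ is at least the smallest prime factor of $N$.

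Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $(S,\rho,J,L)$ and may change from line to line, and $N$ is larger than such a constant.

\section{Preliminaries}\label{S:prel}

\subsection{Spectral gap and orbit jumps}
For a reversible chain $Q$ with eigenvalues $1=\lambda_0\geq\lambda_1\geq\dots$, put $\Gap(Q)=1-\max_{i\geq1}|\lambda_i|$ and $\CE_Q(f)=\pi(f(I-Q)f)$. The mixing time $t_{\rm mix}(Q)$ is the first $t$ for which $\max_x\|Q^t(x,\cdot)-\pi\|_{TV}\leq1/4$. For $Q\in\{M_E,P\}$ let
\[
\gamma(Q)=\min\{\CE_Q(f)/\Var_\pi(f):\ f\text{ is $\CG$--invariant and nonconstant}\}.
\]
The kernel $K_\CG$ is the orthogonal projection on the invariant functions, and it commutes with $Q$. On these functions $Q^{(\eps)}$ acts as $(1-\eps)Q+\eps I$, and on their orthogonal complement as $(1-\eps)Q$. Therefore
\begin{equation}\label{gapgamma}
\min\{\eps,\gamma(Q)/2\}\leq\Gap(Q^{(\eps)})\leq\gamma(Q).
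\end{equation}
Each change of a single spin has probability between $c/N$ and $C/N$ under both $M_E$ and $P$, so
\begin{equation}\label{compare}
c\,\CE_P\leq\CE_{M_E}\leq C\,\CE_P .
\end{equation}
By the min--max principle, it is thus enough to prove our spectral statements for $P$.

\subsection{Local fields and phases}
Functions, products and inequalities of vectors are understood coordinatewise. We write $\one=(1,\dots,1)$, $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=\langle u,\one\rangle$. Every $L$--coupling satisfies
\begin{equation}\label{smooth}
\|Wu\|_\infty\leq L\,\overline{|u|}\leq L\|u\| .
\end{equation}

For real $z$, let $\rho_z(\xi)\propto\rho(\xi)e^{Jz\xi}$ be the tilted law on $S$, and let $\ph(z)$ be its mean. The laws $\rho_z$ increase stochastically with $z$. The function $\ph$ is odd and smooth, and $a:=\min_{[-2,2]}\ph'>0$. The \emph{local field} of $x$ is $h=Wx\in[-1,1]^N$, and $P$ resamples $x_i$ from $\rho_{h_i}$. Put
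\[
R(h)=W\ph(h)-h,\qquad T_hv=W(\ph'(h)v).
\]
The mean increment of $h$ in one step of $P$ is $R(h)/N$, and the derivative of $R$ at $h$ is $T_h-I$.

We call $(S,\rho,J)$ \emph{non critical} if $\ph'(m)\neq1$ at every fixed point $m$ of $\ph$. This is assumed up to the end of Section \ref{S:main}. The fixed points are then finite in number. The \emph{phases}, stable or metastable, are the elements of
\[
\CM=\{m:\ \ph(m)=m,\ \ph'(m)<1\}.
\]
This set is symmetric, contains the largest fixed point, and does not depend on $W$. Fix $r>0$ and $\vartheta<1$ such that the intervals $[m-4r,m+4r]$, $m\in\CM$, are disjoint and $\ph'\leq\vartheta$ on them.

\subsection{Traps}
For $h^*\in\mathbb R^N$ let $B(h^*,s)=\{x\in\X:\|Wx-h^*\|_\infty\leq s\}$. We call $(h^*,s)$ a \emph{trap with margin} $\alpha\in(0,s]$ if $B(h^*,s)$ is not empty and
\[
\|W\ph(h)-h^*\|_\infty\leq2s-2\alpha\qquad\text{whenever }\|h-h^*\|_\infty\leq2s .
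\]
For an $L$--coupling and a fixed $s$, the set $B(h^*,s)$ is not empty when $N$ is large and $\|W\ph(h^*)-h^*\|_\infty\leq s/2$. To see this, draw independent spins with laws $\rho_{h_i^*}$ and apply Hoeffding's inequality. In particular $(m\one,r)$ and $(m\one,2r)$ are traps with margin $(1-\vartheta)r$ for every $m\in\CM$.

The next lemma allows more general matrices in (\ref{gibbs}), for the sake of two later counterexamples. Inequalities (\ref{gapgamma}) and (\ref{compare}) remain valid for them.

\begin{lemma}\label{L:trap}
Let $W$ be symmetric and $\Gamma$--invariant, with zero diagonal, $|W_{ij}|\leq1/d$ and $\sum_j|W_{ij}|\leq A$. Let $(h^*,s)$ be a trap with margin $\alpha$. The following hold with constants depending only on $(S,\rho,J,A,\alpha)$.
\begin{itemize}
\item[(a)] Started in $B(h^*,s)$, the chain $P$ leaves $B(h^*,2s)$ within $t$ steps with probability at most $8Nte^{-cd}$.
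\item[(b)] For each subgroup $\mathcal H$ of $\Gamma\times\{\pm1\}$ there is an $\mathcal H$--invariant $f\neq0$, supported in $\mathcal HB(h^*,2s)$, with $\CE_P(f)\leq CN^2e^{-cd}\pi(f^2)$.
\item[(c)] If two such traps have disjoint sets $\CG B(h^*,2s)$, then $\gamma(P)\leq CN^2e^{-cd}$.
\end{itemize}
\end{lemma}

For an $L$--coupling one takes $A=1$ and $d=N/L$.

\section{Warming up example}\label{S:warm}

Suppose that $\Gamma$ preserves a partition into a fixed number $b\geq2$ of blocks. Let $W'$ be the normalized adjacency matrix of the disjoint union of the complete graphs on the blocks, and $W''$ that of the complete graph on all the sites. Then
\begin{equation}\label{blocks}
W=(1-\delta)W'+\delta W'',\qquad\delta=(1-\vartheta)r/4,
\end{equation}
is a $\Gamma$--invariant $2b$--coupling in which every two sites interact with strength at least $\delta/N$. One block can remain magnetized against all the others, and no symmetry maps such a state to an aligned one.

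\begin{proposition}\label{P:blocks}
If $\CM$ contains some $m>0$, then for the coupling (\ref{blocks}) and large $N$ one has $\Gap(Q^{(\eps)})\leq e^{-cN}$, for $Q\in\{M_E,P\}$ and every choice of $\CG$ and $\eps$.
\end{proposition}

\section{Groups without coarse blocks}\label{S:main}

Throughout this section $W$ is an $L$--coupling invariant under a transitive group $\Gamma$, and $b(\Gamma)\geq b_0$ for a sufficiently large $b_0=b_0(S,\rho,J,L)$. In particular $N\geq b_0$.

The group enters only through the following statement. It says that an approximate equilibrium is either close to a constant phase or uniformly unstable.

\begin{proposition}\label{P:landscape}
There are constants $\kappa_0>0$ and $k\in\mathbb N$ such that, if $h=Wx$ and $\|R(h)\|_\infty\leq\kappa_0$, then either $x\in B(m\one,r)$ for some $m\in\CM$, or $T_h^k\one\geq2\cdot\one$.
\end{proposition}

The unstable equilibria need not be isolated, since the group moves them. The chain nevertheless leaves the whole set of them quickly.

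\begin{lemma}\label{L:escape}
There are a constant $\kappa\in(0,\kappa_0]$ and an integer $t_1\in[N,CN\log N]$ such that, from any initial state, the chain $P$ stays in
\[
\CU=\{x:\ \|R(Wx)\|_\infty\leq\kappa,\ \ T_{Wx}^k\one\geq2\cdot\one\}
\]
at all the times $0,\dots,t_1$ with probability at most $N^{-1/9}$.
\end{lemma}

Away from the approximate equilibria the chain loses free energy, and this cannot happen often.

\begin{lemma}\label{L:descent}
There is a constant $n_0$ such that, from any initial state, the following holds with probability at least $1-1/N$. There are no $n_0$ times in $[0,N\log^2N]$, pairwise at least $N$ apart, at which the local field of the chain $P$ satisfies $\|R(h)\|_\infty>\kappa$.
\end{lemma}

Together these facts show that after $O(N\log N)$ steps the chain remembers only its phase.

\begin{proposition}\label{P:phases}
There are an integer $t_*\leq CN\log N$ and probabilities $\nu_m$ on $\X$, $m\in\CM$, such that each $P^{t_*}(x,\cdot)$ is within $N^{-1/10}$ in total variation of a convex combination of the $\nu_m$. Moreover $\nu_m(f)=\nu_{-m}(f)$ for every even function $f$.
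\end{proposition}

We can now state the main result.

\begin{theorem}\label{T:main}
Fix $L$ and a non critical triple $(S,\rho,J)$. There are $b_0,c,C>0$ such that the following hold for every $L$--coupling invariant under a transitive group $\Gamma$ with $b(\Gamma)\geq b_0$, for $Q\in\{M_E,P\}$, and for all $\CG$ and $\eps$ as in Section \ref{S:strategy}.
\begin{itemize}
\item[(i)] The chain $Q$ has exactly $|\CM|$ eigenvalues larger than $1-c/N$, counted with multiplicity, and they all exceed $1-e^{-cN}$.
\item[(ii)] If $|\CM|\leq2$, then
\[
\Gap(Q^{(\eps)})\geq\min\{\eps,c/N\},\qquad t_{\rm mix}(P^{(\eps)})\leq C(N\log N+1/\eps).
\]
\item[(iii)] If $|\CM|\geq3$, then $\Gap(Q^{(\eps)})\leq e^{-cN}$.
\end{itemize}
\end{theorem}

In (ii) one may take $\CG=\{\pm1\}$ and $\eps=1/N$, that is, one spin reversal per sweep on average. The algorithm then needs no knowledge of $\Gamma$. For this $\CG$ the order $1/N$ of the gap is exact, as the test function $x_1x_2$ shows.

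\begin{remark}
Apart from making $N$ large, the hypothesis on $b(\Gamma)$ is used only to obtain the conclusions of Lemmas \ref{L:connect} and \ref{L:small}. For a specific coupling these can sometimes be checked directly. Suppose that each site of a cycle is joined to those within distance $\delta N$, for a fixed $\delta\in(0,1/2)$. The nontrivial eigenvalues of $W$ are bounded away from $\pm1$, which gives the first conclusion. A unit rotation moves every local field by $O(1/N)$, which gives the second. For this graph, therefore, (i)--(iii) hold for all large $N$, prime or not.
\end{remark}

\section{The Ising and Blume--Emery--Griffiths models}\label{S:models}

\subsection{The Ising model}
Here $S=\{-1,1\}$, $J=\beta$ and $\ph(z)=\tanh(\beta z)$. Every $\beta\neq1$ is non critical, with one phase for $\beta<1$ and two for $\beta>1$. The question of the introduction has the following answer.

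\begin{proposition}\label{P:ising}
Fix $\beta>1$ and $\eps\in(0,1/2]$. For a sequence of transitive groups $\Gamma$ on $N\to\infty$ sites, the following are equivalent.
\begin{itemize}
\item[(a)] $b(\Gamma)\to\infty$.
\item[(b)] For every $L$ and every sequence of $\Gamma$--invariant $L$--couplings, the chain with $\CG=\{\pm1\}$ satisfies $\liminf N\Gap(M_E^{(\eps)})>0$.
\item[(c)] For every $L$ and every sequence of $\Gamma$--invariant $L$--couplings, the chain with $\CG=\Gamma\times\{\pm1\}$ satisfies $\Gap(M_E^{(\eps)})=e^{-o(N)}$.
\end{itemize}
\end{proposition}

Neither the sign condition nor the size condition on the couplings can simply be dropped. In the next two examples $\beta=10$, $N$ is large and $\Gamma$ is primitive.

\begin{remark}
Let $N$ be prime, let $\Gamma$ be cyclic, and put $W_{ij}=(1+10\cos(2\pi(i-j)/N))/N$ for $i\neq j$. Then $(\one,1/10)$ is a trap. On $\CG B(\one,1/5)$ the exponent in (\ref{gibbs}) is at most $6N$, whereas it exceeds $20N$ at $x_i=\operatorname{sign}\cos(2\pi i/N)$. So this set has mass less than $1/2$, and the function of Lemma \ref{L:trap}(b) satisfies $\Var_\pi(f)\geq\pi(f^2)/2$. Hence $\Gap(M_E^{(\eps)})\leq e^{-cN}$.
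\end{remark}

\begin{remark}
Let the sites form an $n\times n$ array, with $n$ even, and join two sites when they share a row or a column. The degree is $2(n-1)$ and the automorphism group is primitive. Let $W$ be the normalized adjacency matrix, and let $x$ equal $1$ on half of the rows and $-1$ on the others. Both $(x/2,1/10)$ and $(\one,1/10)$ are traps, and Lemma \ref{L:trap}(c) gives $\Gap(M_E^{(\eps)})\leq e^{-c\sqrt N}$.
\end{remark}

\subsection{The Blume--Emery--Griffiths model}
In the parametrization of \cite{BL}, $S=\{-1,0,1\}$, $\rho(\xi)\propto e^{-\beta\xi^2}$ and $J=2K\beta$, with $\beta,K>0$. Thus $\ph(z)=\chi(Jz)$, where $\chi(t)=\sinh t/(\frac12e^\beta+\cosh t)$. Set
\[
K_1(\beta)=\frac1{2\beta}\inf_{t>0}\frac t{\chi(t)},\qquad K_2(\beta)=\frac{e^\beta+2}{4\beta}.
\]
These curves are familiar from the complete graph \cite{EOT,KOT}. They coincide for $\beta\leq\log4$, and $K_1<K_2$ for $\beta>\log4$.

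\begin{proposition}\label{P:beg}
Fix $L$, $\beta$ and $K\notin\{K_1(\beta),K_2(\beta)\}$. Let $W$ be an $L$--coupling invariant under a transitive group $\Gamma$ with $b(\Gamma)\geq b_0(\beta,K,L)$. If $K_1(\beta)<K<K_2(\beta)$, then $\Gap(M_E^{(\eps)})\leq e^{-cN}$. Otherwise the bounds of Theorem \ref{T:main}(ii) hold.
\end{proposition}

On the complete graph, (\ref{gibbs}) differs from the measure in \cite{BL} by a factor bounded above and below. With $\CG$ the full symmetry group, the gap of the chain on orbits considered there is therefore comparable to $\gamma(M_E)$. It was conjectured in \cite{BL} that this gap is polynomial everywhere off the phase transition curve. Proposition \ref{P:beg} confirms this for $K\notin[K_1,K_2]$, and shows that it fails in the open region $K_1<K<K_2$, where three phases are locally stable. For related slow mixing of the swapping algorithm, see \cite{EKLV}.

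Critical parameters are not covered by our results, and the constants are not uniform in the temperature.

\appendix
\section{Two Lemmas on Transitive Groups}

In this appendix $W$ is an $L$--coupling invariant under a transitive group $\Gamma$. We use twice the fact that an invariant partition with fewer than $b(\Gamma)$ blocks has only one block.

\begin{lemma}\label{L:connect}
If $b(\Gamma)>2L$, there is $\ell=\ell(L)$ such that all entries of $W^\ell$ are at least $1/(2N)$.
\end{lemma}

\begin{proof}
The matrix $V=W^2$ is symmetric, stochastic and invariant, with entries at most $L/N$. Let $1-\sigma$ be its largest eigenvalue on the vectors of mean zero, and let $f$ be a corresponding eigenvector with $\|f\|=1$. Define an invariant pseudometric on the sites by
\[
\dist(i,j)^2=\frac1{|\Gamma|}\sum_{g\in\Gamma}(f_{g(i)}-f_{g(j)})^2 .
\]
The average of $\dist^2$ over all pairs is $2$. By transitivity, $\sum_jV_{ij}\dist(i,j)^2$ does not depend on $i$, and so equals $2\sigma$.

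Let $s>2\sqrt\sigma$. By Markov's inequality, the ball of radius $s$ about $i$ has $V_{i\cdot}$--mass at least $1/2$, and hence contains at least $N/(2L)$ sites. A maximal family of disjoint such balls has at most $2L$ members, and the concentric balls of radius $2s$ cover all the sites. Join two sites when their distance is at most $2s$. The components of this graph form an invariant partition with at most $2L$ blocks, so the graph is connected. Any two centres are then linked by a chain of distinct centres with steps at most $6s$. Thus the diameter is at most $12Ls$. It is also at least $\sqrt2$, whence $\sigma\geq1/(288L^2)$.

The rows of $W$ have Euclidean length at most $\sqrt{L/N}$. Therefore
\[
|(W^\ell)_{ij}-1/N|\leq(L/N)(1-\sigma)^{(\ell-2)/2},
\]
and it suffices to take $\ell$ large.
\end{proof}

The second lemma provides a substitute for an infinitesimal symmetry. The group acts on vectors by permuting their coordinates.

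\begin{lemma}\label{L:small}
For every $\eta>0$ there is $b_1=b_1(\eta,L)$ with the following property. If $b(\Gamma)>b_1$, $x\in[-1,1]^N$, $h=Wx$ and $\|h-\bar h\one\|\geq\eta$, then
\[
\eta\leq\|gh-h\|<2\eta\qquad\text{for some }g\in\Gamma .
\]
\end{lemma}

\begin{proof}
Suppose that there is no such $g$. By the triangle inequality, the set $H=\{g:\|gh-h\|<\eta\}$ is then closed under products, so it is a subgroup. Representatives $g$ of its left cosets give vectors $gh=W(gx)$ at mutual distance at least $\eta$.

Since $\operatorname{tr}W^2\leq L$, the eigenvectors of $W$ whose eigenvalues exceed $\eta/4$ in modulus span a space of dimension at most $16L/\eta^2$. The projections of the above vectors on this space lie in its unit ball and are at least $\eta/2$ apart. By comparison of volumes, the index of $H$ is at most $n=\lceil(1+4/\eta)^{16L/\eta^2}\rceil$.

The kernel of the action of $\Gamma$ on the cosets is a normal subgroup, contained in $H$, of index at most $n!$. Its orbits on the sites form a $\Gamma$--invariant partition with at most $n!$ blocks. If $b(\Gamma)>b_1:=n!$, this subgroup is transitive, and so is $H$. But then $\bar h\one=|H|^{-1}\sum_{g\in H}gh$, which gives $\|h-\bar h\one\|<\eta$, a contradiction.
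\end{proof}

\section{Proofs}

We write $\Delta$ for an increment over one step. Expectations of increments are conditional on the present state.

\begin{proof}[Proof of Lemma \ref{L:trap}]
(a) Fix a site $i$ and a sign, and put $y=\pm(h_i-h_i^*)$. Then $|\Delta y|\leq2/d$ and $\E(\Delta y)^2\leq4A/(Nd)$. At states of $B(h^*,2s)$ where $y\geq2s-\alpha$ we also have $\E\Delta y\leq-\alpha/N$. Let $\lambda=d\min\{1/2,\alpha/(4A)\}$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, at these states $\E e^{\lambda\Delta y}\leq1$. From a state with $y<2s-\alpha$, the next value of $e^{\lambda y}$ is at most $e^{1+\lambda(2s-\alpha)}$. Hence, if $\tau$ is the exit time,
\[
\E\, e^{\lambda y_{t\wedge\tau}}\leq(1+et)\,e^{\lambda(2s-\alpha)} .
\]
Markov's inequality and a union bound over sites and signs give $\PP(\tau\leq t)\leq8Nte^{-\lambda\alpha}$.

(b) Let $\Lambda$ be the largest eigenvalue of $P$ killed outside $\mathcal HB(h^*,2s)$. The probability of surviving $t$ steps from $x$ is at most $\pi(x)^{-1/2}\Lambda^t\leq e^{CN}\Lambda^t$. For $x\in B(h^*,s)$ and $t=\lfloor e^{\lambda\alpha}/(16N)\rfloor$, this probability is at least $1/2$ by (a). So $1-\Lambda\leq CN^2e^{-\lambda\alpha}$, a bound which is trivial if $t=0$. Take for $f$ the average over $\mathcal H$ of a nonnegative eigenfunction associated with $\Lambda$.

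(c) The two functions given by (b) have disjoint supports. On their span $\CE_P(f)\leq CN^2e^{-cd}\pi(f^2)$, and this span contains a nonzero function of mean zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:blocks}]
Let $h^*$ equal $m$ on one block and $-m$ on the others. If $\|h-h^*\|_\infty\leq2r$, then
\[
\|W\ph(h)-h^*\|_\infty\leq\vartheta\|h-h^*\|_\infty+2\delta .
\]
So $(h^*,r)$ is a trap with margin $(1-\vartheta)r/2$. Since $m>4r$, local fields take both signs on $\CG B(h^*,2r)$ and have constant sign on $\CG B(m\one,2r)$. These sets are therefore disjoint. Apply Lemma \ref{L:trap}(c), (\ref{compare}) and (\ref{gapgamma}).
\end{proof}

We shall twice need the following estimate. For $h,h'\in[-1,1]^N$ and $w=h'-h$, Taylor's formula and (\ref{smooth}) give
\begin{equation}\label{linear}
\|T_hw-w\|_\infty\leq\|R(h)\|_\infty+\|R(h')\|_\infty+C\|w\|^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:landscape}]
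We take $\kappa_0=\eta^2$ for a small constant $\eta$, and $b_0>\max\{2L,b_1(\eta,L)\}$. The constants $c,C$ in this proof do not depend on $\eta$. Write $T=T_h$.

Suppose first that $\|h-\bar h\one\|<\eta$. By (\ref{smooth}), $\|W\ph(h)-\ph(\bar h)\one\|_\infty\leq C\eta$. Hence $\|h-\ph(\bar h)\one\|_\infty\leq C\eta$ and, on averaging, $|\bar h-\ph(\bar h)|\leq C\eta$. So there is a fixed point $m$ such that $\|h-m\one\|_\infty$ is as small as we wish, provided $\eta$ is small. If $m\in\CM$, the first alternative holds. Otherwise $\ph'(m)>1$, so that $T\one\geq(1+c)\one$, and the second alternative holds for all large $k$.

Suppose now that $\|h-\bar h\one\|\geq\eta$. Take $g$ from Lemma \ref{L:small} and put $w=gh-h$. Then $\bar w=0$ and $\eta\leq\|w\|<2\eta$. Since $R(gh)=gR(h)$, estimate (\ref{linear}) yields $\|Tw-w\|_\infty\leq C\eta^2$. By (\ref{smooth}) and by iteration, it follows that
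\[
\|w\|_\infty\leq C\eta,\qquad\|T^\ell w-w\|_\infty\leq C\eta^2,
\]
with $\ell$ as in Lemma \ref{L:connect}. The positive and negative parts of $w$ have the same mean, and
\[
\overline{w^\pm}=\tfrac12\overline{|w|}\geq\frac{\|w\|^2}{2\|w\|_\infty}\geq c\eta .
\]
All entries of $T^\ell$ are at least $a^\ell/(2N)$, so $T^\ell w^\pm\geq c\eta\one$. Consequently, for small $\eta$,
\[
T^\ell|w|=|T^\ell w|+2\min\{T^\ell w^+,T^\ell w^-\}\geq|w|+c\eta\one .
\]
The vector $v=|w|/\|w\|_\infty$ thus satisfies $0\leq v\leq\one$ and $T^\ell v\geq v+c\one\geq(1+c)v$. Hence
\[
T^{n\ell}\one\geq T^{n\ell}v\geq(1+c)^{n-1}T^\ell v\geq c(1+c)^{n-1}\one .
\]
A sufficiently large multiple $k$ of $\ell$ works in both cases.
\end{proof}

Call a function $\Phi$ on $[-1,1]^N$ \emph{regular} if
\[
|\Phi(h)|\leq C,\qquad|\Phi'(h)[v]|\leq C\|v\|_\infty,\qquad|\Phi''(h)[v,v]|\leq C\|v\|_\infty^2 .
\]
One step moves the local field by at most $2L/N$ in the supremum norm. For a regular function, along the chain $P$, we therefore have
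\begin{equation}\label{taylor}
|\Delta\Phi|\leq C/N,\qquad\E\Delta\Phi=\tfrac1N\Phi'(h)[R(h)]+O(N^{-2}).
\end{equation}
Several copies of a chain will always be coupled by updating the same site and drawing the new spins as quantiles of the same uniform variable.

\begin{proof}[Proof of Lemma \ref{L:escape}]
We take $\kappa=\min\{\kappa_0,\delta^2\}$ for a small constant $\delta\in(0,1)$. The constants $c,C$ in this proof do not depend on $\delta$. Put $\mu=2^{1/k}$ and
\[
\psi(h)=\sum_{j=0}^{k-1}\mu^{-j}T_h^j\one .
\]
The coordinates of $\psi$ are regular and at least $1$. On $\CU$,
\begin{equation}\label{super}
T_h\psi=\mu\big(\psi-\one+\tfrac12T_h^k\one\big)\geq\mu\psi .
\end{equation}

Let $X^\theta$ be the chain which resamples the chosen spin from $\rho_{h_i+\theta}$, so that $X^0$ is the chain $P$. Start all the chains $X^\theta$ at the given state and couple them. Since $W\geq0$, they remain ordered in $\theta$. We use the values
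\[
\theta_j=jN^{-3/4},\qquad j=1,\dots,n,\quad n=\lfloor N^{1/8}\rfloor .
\]
Fix two of these values $\theta<\theta'$, and set
\[
\zeta=\theta'-\theta,\qquad h=WX^\theta,\qquad u=X^{\theta'}-X^\theta\geq0,\qquad D=\zeta+\langle\psi(h),u\rangle .
\]
Note that $D\geq N^{-3/4}$, $\bar u\leq D$ and $\|Wu\|_\infty\leq LD$. Let $\tau$ be the first time at which $X^\theta\notin\CU$ or $D>\delta$.

\emph{Step 1: $D$ grows exponentially before $\tau$.} If site $i$ is updated, the new value of $u_i$ has mean
\[
\ph\big(h_i+\theta+(Wu)_i+\zeta\big)-\ph(h_i+\theta)=\ph'(h_i)\big((Wu)_i+\zeta\big)+O\big((\theta+D)D\big).
\]
By the symmetry of $W$ and (\ref{super}), before $\tau$ we have
\[
N\,\E\langle\psi,\Delta u\rangle\geq\langle T_h\psi-\psi,u\rangle+a\zeta-C(\theta+\delta)D\geq\big(c_1-C(\theta+\delta)\big)D,
\]
where $c_1=\min\{\mu-1,a\}$.

The remaining part of $\Delta D$ is $\langle\Delta\psi,u\rangle+\langle\Delta\psi,\Delta u\rangle$. Along $X^\theta$, formula (\ref{taylor}) holds with $R(h)+O(\theta)$ in place of $R(h)$. So the first of these terms is $O(D/N)$ and has mean $O((\kappa+\theta+N^{-1})D/N)$. The second is $O(N^{-2})$, which is $O(N^{-1/4}D/N)$. For small $\delta$ and large $N$ we obtain
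\[
\E\Delta D\geq\frac{c_1D}{2N}.
\]

The term $\langle\psi,\Delta u\rangle$ is $O(1/N)$, and it vanishes unless $u_i\neq0$ at the updated site before or after the update. Since $S$ is finite, that event has probability at most $CD$. Thus $\E(\Delta D)^2\leq CD/N^2$, and $|\Delta D|\leq C/N\leq D/2$. It follows that
\[
\E\frac1{D+\Delta D}\leq\frac1D-\frac{\E\Delta D}{D^2}+\frac{2\,\E(\Delta D)^2}{D^3}\leq\frac1D\Big(1-\frac{c_1}{4N}\Big),
\]
where we used $ND\geq N^{1/4}$. Initially $D=\zeta$, and $1/D\geq1$ before $\tau$. With $t_1=\lceil8c_1^{-1}N\log N\rceil$, this gives
\[
\PP(\tau>t_1)\leq\zeta^{-1}e^{-c_1t_1/(4N)}\leq1/N .
\]

\emph{Step 2: at time $\tau$ one of the two chains is outside $\CU$.} If both were in $\CU$, we would have $\delta<D\leq2\delta$. The vector $w=Wu\geq0$ would satisfy $\bar w=\bar u\geq c\delta$ and $\|w\|\leq2L\delta$. By (\ref{linear}) and (\ref{super}),
\[
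C\delta^2\geq\langle\ph'(h)\psi,\,T_hw-w\rangle=\langle T_h\psi-\psi,\,\ph'(h)w\rangle\geq(\mu-1)a\,\bar w\geq c\delta .
\]
This is impossible for small $\delta$.

\emph{Step 3: removing the tilt.} Let $A_j$ be the event that $X^{\theta_j}$ stays in $\CU$ up to time $t_1$. Steps 1 and 2 give $\PP(A_i\cap A_j)\leq1/N$ for $i\neq j$. By Bonferroni's inequality, $\sum_j\PP(A_j)\leq1+n^2/N\leq2$. So $\PP(A_j)\leq2/n$ for some $j$.

The relative entropy of $\rho_{z+\theta}$ with respect to $\rho_z$ is at most $C\theta^2$. By the chain rule, the relative entropy of the first $t_1$ steps of $X^{\theta_j}$ with respect to those of $X^0$ is at most $Ct_1\theta_j^2\leq CN^{-1/4}\log N$. By Pinsker's inequality, $X^0$ stays in $\CU$ with probability at most $2/n+CN^{-1/8}\sqrt{\log N}\leq N^{-1/9}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:descent}]
We use Hopfield's Lyapunov function \cite{Hopfield},
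\[
F(h)=\frac1N\sum_i\int_0^{h_i}z\ph'(z)\,dz-\frac12\langle\ph(h),W\ph(h)\rangle,
\]
whose derivative is $F'(h)[v]=-\langle\ph'(h)R(h),v\rangle$. The functions $F,R_1^2,\dots,R_N^2$ are regular. By (\ref{taylor}) and (\ref{smooth}),
\begin{align*}
N\,\E\Delta F&\leq-a\|R\|^2+C/N,\\
N\,\E\Delta(R_i^2)&\leq2R_i\big((T_hR)_i-R_i\big)+C/N\leq-R_i^2+C\|R\|^2+C/N .
\end{align*}
The martingale parts of these $N+1$ processes have increments $O(1/N)$. By the maximal form of Azuma's inequality, with probability at least $1-1/N$ they all stay below $N^{-1/4}$ in absolute value up to time $N\log^2N$. We work on this event, and write $R(t)$ for the value of $R$ at a time $t\leq N\log^2N$.

As $F$ is bounded, the first inequality gives $\sum_{s<t}\|R(s)\|^2\leq CN$. Put $\omega=1-1/N$. Iterating the second inequality, and summing the martingale terms by parts, we find
\[
\|R(t)\|_\infty^2\leq4\omega^t+\frac CN\sum_{s<t}\omega^{t-1-s}\|R(s)\|^2+3N^{-1/4}.
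\]
Add this over $n$ times, pairwise at least $N$ apart, at which $\|R\|_\infty>\kappa$. Since $\sum_{j\geq0}\omega^{jN}\leq2$, we get $n\kappa^2\leq C+3nN^{-1/4}$. For large $N$, this bounds $n$ by a constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:phases}]
Consider the $n_0$ time intervals $[2jt_1,(2j+1)t_1]$, $0\leq j<n_0$. By Lemma \ref{L:escape} and the Markov property, outside an event of probability at most $n_0N^{-1/9}$ each of them contains a time at which the chain is not in $\CU$. By Proposition \ref{P:landscape}, at such a time either $\|R\|_\infty>\kappa$ or the chain is in some $B(m\one,r)$. By Lemma \ref{L:descent}, the probability that the first case occurs in all the intervals is at most $1/N$. Now apply Lemma \ref{L:trap}(a) at the first visit to $\bigcup_mB(m\one,r)$. We conclude that at time $t_2=2n_0t_1$ the chain is in $\bigcup_mB(m\one,2r)$ with probability at least $1-CN^{-1/9}$.

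Next couple two copies $X,Y$ started in the same $B(m\one,2r)$, and let $t_3=\lceil2(1-\vartheta)^{-1}N\log N\rceil$. By Lemma \ref{L:trap}(a), both remain in $B(m\one,4r)$ up to time $t_3$, except with probability $e^{-cN}$. While they are there, an update of site $i$ produces a discrepancy $|X_i-Y_i|$ of mean
\[
|\ph((WX)_i)-\ph((WY)_i)|\leq\vartheta\,(W|X-Y|)_i .
\]
So $\sum_i|X_i-Y_i|$ contracts in mean by the factor $1-(1-\vartheta)/N$ at each step. Therefore the two copies differ at time $t_3$ with probability at most $C/N$.

Choose $x^{(m)}\in B(m\one,r)$, with $x^{(-m)}=-x^{(m)}$ when $m\neq0$. Then $t_*=t_2+t_3$ and $\nu_m=P^{t_3}(x^{(m)},\cdot)$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
By (\ref{gapgamma}) and (\ref{compare}) it suffices to study $P$. Its eigenvalues are nonnegative, since it is an average of orthogonal projections.

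(i) Let $q=|\CM|$. Lemma \ref{L:trap}(b), with the trivial group, gives $q$ functions supported in the disjoint sets $B(m\one,2r)$. Their span shows that $\lambda_{q-1}>1-e^{-cN}$.

Let $V$ be the span of the first $q+1$ eigenfunctions, with the supremum norm. It contains a unit vector $f$ such that $\nu_m(f)=0$ for all $m$. By Proposition \ref{P:phases}, $\|P^{t_*}f\|_\infty\leq2N^{-1/10}$. Normalize a determinant form on $V$ so that its maximum over tuples from the unit ball is $1$, and let $e_0,\dots,e_q$ attain this maximum. Some coordinate of $f$ in this basis has modulus at least $1/(q+1)$. Replacing the corresponding $e_j$ by $f$, we obtain a tuple whose determinant has modulus at least $1/(q+1)$. As $P^{t_*}$ is a contraction, the image of this tuple has determinant at most $2N^{-1/10}$ in modulus. Hence
\[
\lambda_q^{(q+1)t_*}\leq\det(P^{t_*}|_V)\leq2(q+1)N^{-1/10}.
\]
Since $t_*\leq CN\log N$, this yields $\lambda_q\leq1-c/N$.

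(ii) Here $\CM=\{m,-m\}$ for some $m\geq0$. Write $\osc f=\max f-\min f$. For even $f$, Proposition \ref{P:phases} gives
\begin{equation}\label{osc}
\osc(P^{t_*}f)\leq2N^{-1/10}\osc f .
\end{equation}
Invariant functions are even. Applying (\ref{osc}) to the invariant eigenfunctions, we get $\gamma(P)\geq c/N$, and the bound on the gap follows.

The kernel $(P^{(\eps)})^t$ is the average of $P^nK_\CG^{t-n}$, where $n$ is binomial with parameters $t$ and $1-\eps$. If $t_*\leq n<t$ and $0\leq f\leq1$, then $P^nK_\CG^{t-n}f$ has mean $\pi(f)$ and, by (\ref{osc}), oscillation at most $2N^{-1/10}$. Thus
\[
\|(P^{(\eps)})^t(x,\cdot)-\pi\|_{TV}\leq2N^{-1/10}+\PP(n<t_*)+(1-\eps)^t .
\]
This is at most $1/4$ when $t\geq4t_*+3/\eps$.

(iii) There are $m,m'\in\CM$ with $|m|\neq|m'|$. The sets $\CG B(m\one,2r)$ and $\CG B(m'\one,2r)$ are disjoint, and Lemma \ref{L:trap}(c) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:ising}]
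By Theorem \ref{T:main}(ii), (a) implies both (b) and (c). If (a) fails, then $b(\Gamma)$ is constant along a subsequence. Use the coupling (\ref{blocks}) along this subsequence, and the complete graph elsewhere. Proposition \ref{P:blocks} shows that both (b) and (c) fail.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:beg}]
Put $A=e^\beta/2$. A direct computation shows that $\chi'(0)=1/(A+1)$ and that, for $t>0$, $\chi''(t)$ has the sign of $A^2-2-A\cosh t$. The function $t\chi'(t)-\chi(t)$ vanishes at $0$, has derivative $t\chi''(t)$, and tends to $-1$ at infinity. If $A\leq2$, it is therefore negative on $(0,\infty)$. If $A>2$, it is first positive and then negative, with a single zero. The derivative of $\chi(t)/t$ has the same sign.

The positive fixed points of $\ph$ are the numbers $t/J$ with $\chi(t)/t=1/J$. At such a point, $\ph'-1$ has the sign of that derivative. Also, $\ph'(0)=K/K_2$. Hence the parameters are non critical when $K\notin\{K_1,K_2\}$. There is one phase for $K<K_1$, there are three for $K_1<K<K_2$, and there are two for $K>K_2$. Apply Theorem \ref{T:main}.
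\end{proof}

\end{document}
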